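\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\Anc}{\operatorname{Anc}}

\begin{document}

\title{A sharp threshold for the random generation\\ of weighted acyclic digraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Priors and posteriors over Bayesian networks usually weight a directed acyclic graph (DAG) by a product with one factor for the parent set of each node. Sampling is easy if the order of the nodes is known, or if each node has at most one parent. Here we show that these are two cases of a single condition, and that the condition is sharp. Let the nodes pick their parents independently, ignoring cycles, and let $\rho$ be the spectral radius of the matrix of arc probabilities. If $\rho\leq1$, and the weights are listed explicitly or factorise over the arcs, a recursive extension of Wilson's spanning tree algorithm samples a DAG exactly in expected polynomial time. It also gives a fully polynomial randomised approximation scheme for the total weight. For $\rho<1$ a DAG on $n$ nodes needs on average at most $n/(1-\rho)$ draws of a parent set. Conversely, unless $\mathrm{NP}=\mathrm{RP}$, every fixed local rule for choosing parents which is irreducible, not deterministic and has $\rho>1$ makes approximate sampling and counting intractable in the worst case. For independent arcs of probability $p$, with at most $\Delta$ candidate parents and $\Delta$ candidate children per node, the threshold lies exactly at $p\Delta=1$.
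\end{abstract}

\section{Introduction}

A Bayesian network describes a joint distribution through a directed acyclic graph (DAG) in which each variable depends directly only on its parents. When the graph is unknown, random DAGs are needed to build test cases, to find out what a prior implies and to average over the posterior. The distributions involved are usually \emph{modular}: the weight of a DAG is a product over the nodes of a weight for each parent set. This covers the uniform distribution, sparsity penalties, limits on the number of parents and the posteriors obtained from the standard scores. It also covers the search spaces used for large networks, where each node has its own short list of candidate parents \citep{fnp99,ksm22}.

\citet{km15} showed that a recursive decomposition provides exactly uniform DAGs in polynomial time, with no Markov chain whose convergence needs to be assessed. They went on to treat several restrictions and arc weights, and proposed carrying such ideas over to Bayesian inference. Their recursions rely on the nodes being interchangeable. So do the later polynomial time method of \citet{tvk19} for weights which depend on the number of parents, and the faster uniform sampler of \citet{ggp26}. For general modular weights the available exact samplers take exponential time \citep{tvk19,hk24} and finding the heaviest DAG is NP-hard \citep{chickering96}.

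Two classical families are tractable without any symmetry. If the parents of each node must precede it in a known order, the adjacency matrix is triangular and the nodes are independent \citep{buntine91,fk03}. If each node has at most one parent, the DAG is a forest and one can use the matrix tree theorem \citep{mj06} or the algorithm of \citet{wilson96}. In other directions, rapid mixing has been proved for posteriors which concentrate on one equivalence class \citep{zc23}, and the acyclic orientations of any undirected graph can now be counted approximately (\citealp{gm26}; see also arXiv:2612.26431). The latter problem treats both directions of each edge alike, which lists of candidate parents need not do. These results leave open which local weights allow efficient sampling on every search space.

In this work we answer that question. Let every node choose its parents independently according to its own weights, and let $\rho$ be the spectral radius of the matrix of arc probabilities. We give an exact sampler which runs in expected polynomial time whenever $\rho\leq1$, for weights which are listed explicitly or factorise over the arcs (Theorem~\ref{easy}). Triangular matrices have $\rho=0$ and forests have $\rho\leq1$, so both classical families are included. So is every distribution in which each node chooses at most one parent \emph{on average}. We then show that any fixed local rule with $\rho>1$, if irreducible and not deterministic, admits search spaces on which even approximate sampling is intractable unless $\mathrm{NP}=\mathrm{RP}$ (Theorem~\ref{dichotomy}). For independent arcs this persists when the candidate children obey the same bound as the candidate parents (Theorem~\ref{regular}). In particular, uniform DAGs can be generated efficiently when each node has two candidate parents but, under the same assumption, not when it has three. The computational threshold thus sits at the branching rate where a giant strong component appears in a random digraph \citep{karp90}. It plays the role for DAGs that the uniqueness threshold plays for independent sets \citep{weitz06,sly10,ss14}.

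For forests our sampler reduces to the loop-erased walks of \citet{wilson96}. Earlier extensions of that algorithm are simplest when the obstructions present at any one time are disjoint, as for reachability \citep{gp14}, and otherwise resample a larger set under stronger hypotheses \citep{gjl19}. With several parents per node, cycles overlap. We deal with this by delaying their erasure until a depth first search returns. Comparing a recursive sampler with a branching process follows \citet{aj22}, and \citet{bcp24} found a sharp threshold of percolation type for sampling connected subgraphs.

\section{Weighted acyclic digraphs}\label{setting}

Let $V=\{1,\ldots,n\}$. A digraph is specified by parent sets $P_v\subseteq V\setminus\{v\}$, with an arc $u\to v$ for each $u\in P_v$. A modular distribution has the form
\begin{equation}\label{target}
\mu(P_1,\ldots,P_n)=\frac{1}{Z}\,\mathrm{I}_{\{\text{acyclic}\}}\prod_{v\in V}f_v(P_v).
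\end{equation}
Rescaling $f_v$ does not change $\mu$, so we take each $f_v$ to be a probability distribution. Then $Z$ is the probability that independent parent sets $P_v\sim f_v$ form a DAG. We write $\Prob$ for this independent law and define
\begin{equation}
M_{vu}=\Prob(u\in P_v),\qquad \rho=\rho(M),
\end{equation}
where $\rho(\cdot)$ is the spectral radius. The \emph{search space} consists of the arcs $u\to v$ with $M_{vu}>0$. Row $v$ of $M$ sums to $\E|P_v|$, so $\rho\leq\max_v\E|P_v|$.

Each $f_v$ is supplied either as a list of parent sets with rational weights, or as rational probabilities for independent arcs. We assume throughout that $Z>0$. This holds exactly when $V$ can be emptied by repeatedly removing a node which has a possible parent set disjoint from the remaining nodes, which is easily checked.

\begin{theorem}\label{easy}
Suppose that $\rho\leq1$.
\begin{enumerate}
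\item[(a)] A DAG with law exactly $\mu$ can be generated from fair random bits in expected time polynomial in the length of the input.
\item[(b)] If $\rho<1$ then, after a polynomial time setup, each DAG requires on average at most $n/(1-\rho)$ draws from the distributions $f_v$.
\item[(c)] For $0<\varepsilon,\delta<1$, the value $Z$ can be estimated within a factor $\mathrm{e}^{\varepsilon}$, with probability at least $1-\delta$, in time polynomial in the length of the input, $1/\varepsilon$ and $\log(1/\delta)$.
\end{enumerate}
\end{theorem}

Simply rejecting cyclic digraphs does not achieve this, since many disjoint possible cycles make $Z$ exponentially small. Nor should an efficient formula for $Z$ be expected. Given an undirected graph, let $P_v$ be the whole neighbourhood of $v$ with probability $p$ and empty otherwise. Then $Z=\sum_Ip^{|I|}(1-p)^{n-|I|}$, summed over the independent sets. By interpolation from $n+1$ values of $p$ below $1/n$, exact evaluation of $Z$ is \#P-hard even for $\rho<1$.

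We use the following parts of Perron--Frobenius theory \citep{seneta81}. A nonnegative matrix has nonnegative left and right eigenvectors for its spectral radius, and no principal submatrix has a larger radius. For an irreducible matrix $B$ these eigenvectors are positive and unique up to scale, proper principal submatrices have a strictly smaller radius, and $\limsup_i\,(B^i)_{tt}^{1/i}=\rho(B)$ for every index $t$. The principal submatrix of $M$ on a set $U$ is written $M_U$.

\section{Recursive method}\label{recursive}

\subsection{Removing closed sets}

For $U\subseteq V$, let $Z(U)\geq Z$ be the probability that the digraph induced on $U$ is acyclic, and let $\mu_U$ be the law of $(P_v)_{v\in U}$ given this event. Parents outside $U$ are allowed, and play no part in the conditioning. Call $A\subseteq U$ \emph{closed} in $U$ if $P_a\cap U\subseteq A$ for all $a\in A$.

\begin{lemma}\label{markov}
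Fix possible parent sets $(P_a)_{a\in A}$ which make $A$ acyclic and closed in $U$. Under $\mu_U$ they occur with probability
\begin{equation}\label{closedprob}
\frac{Z(U\setminus A)}{Z(U)}\prod_{a\in A}f_a(P_a),
\end{equation}
and given that they occur the other parent sets have law $\mu_{U\setminus A}$.
\end{lemma}

\begin{proof}
A cycle in $U$ which meets $A$ cannot leave $A$ when followed backwards. The digraph on $U$ is therefore acyclic exactly when the one on $U\setminus A$ is, and that event depends only on the parent sets of $U\setminus A$.
\end{proof}

The outpoints, or nodes without parents, which are removed in recursive enumeration form one kind of closed set. We use another. The \emph{ancestry} of $v$ in $U$ consists of $v$ and all nodes with a directed path to $v$ inside $U$, together with their parent sets. Whether the ancestry takes a given value is decided by the parent sets listed in that value, so Lemma~\ref{markov} applies after conditioning on it.

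\subsection{Recursively generating the ancestors}

The following procedure takes $v\in U$ and returns an assignment $\sigma$ of parent sets to a set of nodes $\dom\sigma\subseteq U$.

\medskip
\begin{algorithmic}
\Function{$\Anc$}{$v,U$}
  \Repeat
    \State draw $P\sim f_v$ and set $\sigma\gets\{v\mapsto P\}$
    \For{$u\in P$ in increasing order}
      \If{$u\in U\setminus\dom\sigma$}
        \State $\sigma\gets\sigma\cup\Anc(u,U\setminus\dom\sigma)$
      \EndIf
    \EndFor
  \Until{no parent set in $\sigma$ contains $v$}
  \State \Return $\sigma$
\EndFunction
\end{algorithmic}
\medskip

Each execution of the outer loop is called a \emph{pass} at $v$. A failed pass discards everything drawn during it.

\begin{lemma}\label{exact}
For any value of $\rho$, the call $\Anc(v,U)$ makes a finite expected number of draws and returns the ancestry of $v$ under $\mu_U$. Each of its passes succeeds with probability $Z(U)/Z(U\setminus\{v\})$.
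\end{lemma}

\begin{proof}
We use induction on $|U|$, the case $|U|=1$ being immediate. Let $U'=U\setminus\{v\}$, and take independent $P\sim f_v$ and $D\sim\mu_{U'}$. Together they give parent sets for all of $U$. These are acyclic on $U$ with probability $Z(U)/Z(U')$, and given that event they have law $\mu_U$.

We claim that the inner loop generates the part of $D$ formed by the ancestries in $U'$ of the nodes of $P\cap U'$. Suppose that the parent sets of a closed set $A\subseteq U'$ have been revealed so far. By Lemma~\ref{markov} the rest of $D$ has law $\mu_{U'\setminus A}$. If the next node $u$ lies in $A$, its ancestry is already known. Otherwise, since no path in $U'$ enters $A$ from outside, the missing part is the ancestry of $u$ in $U'\setminus A$. By induction the recursive call supplies this with the correct law, and the enlarged set is again closed. This proves the claim.

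As $D$ is acyclic, any cycle in $U$ passes through $v$. One exists exactly when $v$ is a parent of a revealed node, which is the test made at the end of the pass. If there is none, $\sigma$ is the ancestry of $v$ in $U$. The passes are thus independent trials of a rejection sampler for this ancestry. Their number is geometric, and by induction each has finite expected cost.
\end{proof}

To construct the whole DAG, start with $U=V$, choose a \emph{root} $v\in U$, record $\sigma=\Anc(v,U)$ and remove $\dom\sigma$ from $U$. Repeat until $U$ is empty. By Lemmas~\ref{markov} and~\ref{exact} the result has law $\mu$, whichever rule is used to choose the root from the current set $U$.

\subsection{Illustration of the delayed rejection}

Take three nodes. Let $P_1$ be $\{2\}$ or $\emptyset$ with equal probability, let $P_2$ be $\{1,3\}$ or $\emptyset$ with equal probability, and let $P_3=\{2\}$ always. Every DAG has $P_2=\emptyset$, so under $\mu$ the two values of $P_1$ are equally likely.

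Suppose that the root $1$ draws $\{2\}$ and node $2$ draws $\{1,3\}$. A cycle through node $1$ is now visible, but the procedure carries on. Node $3$ draws $\{2\}$, the pass at node $2$ fails, and the cycle through node $1$ disappears with it. Node $2$ eventually draws $\emptyset$, and the first draw at node $1$ is kept, as it should be. Restarting at node $1$ as soon as the cycle was seen would instead give $P_1=\{2\}$ with probability $\frac14/(\frac14+\frac12)=\frac13$.

\subsection{Computational complexity}\label{complexity}

The rejection loops can be nested to depth $n$, so their costs might be expected to multiply. However, each rejection is caused by an arc which did not start a recursive call, and can be charged to that arc.

\begin{lemma}\label{charge}
During a call $\Anc(v,U)$, including its recursive calls, every draw other than the first can be charged to an earlier drawn set containing the node being drawn for. No set is charged twice for the same node. Consequently the expected numbers $N_u$ of draws from $f_u$ satisfy
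\begin{equation}\label{key}
N_u\leq\mathrm{I}_{\{u=v\}}+\sum_{w\in U}N_wM_{wu},\qquad u\in U.
\end{equation}
\end{lemma}

\begin{proof}
Fix $u$. Inside a pass at $u$, the node $u$ is unavailable to all recursive calls. The passes at $u$ therefore occupy disjoint intervals of time.

Apart from the initial draw, a draw at $u$ either begins a recursive call or follows a failed pass. In the first case, charge it to the set whose inner loop made the call. That set contains $u$, makes at most one call at $u$, and was drawn outside every pass at $u$. In the second case, charge it to a set containing $u$ which caused the failure. That set was drawn inside the failed pass. All the sets charged for $u$ are thus distinct.

Given the past, each draw from $f_w$ contains $u$ with probability $M_{wu}$. The expected number of drawn sets containing $u$, whether later discarded or not, is then $\sum_wN_wM_{wu}$.
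\end{proof}

\begin{proof}[Proof of Theorem~\ref{easy}(b)]
For $\rho<1$ the matrix $(I-M_U)^{-1}=\sum_jM_U^j$ is nonnegative. The $N_u$ are finite, so \eqref{key} gives
\begin{equation}\label{progeny}
\sum_{u\in U}N_u\leq t_v(U):=\sum_{j\geq0}\bigl(M_U^j\mathbf{1}\bigr)_v .
\end{equation}
For some roots this can be exponentially large. But if $\ell\geq0$ is a left eigenvector for $\rho(M_U)$, then $\sum_v\ell_vt_v(U)=\sum_v\ell_v/(1-\rho(M_U))$, and hence
\[
\min_{v\in U}t_v(U)\leq\frac{1}{1-\rho}.
\]
In the setup, order the nodes so that $v_i$ minimises $t_v(V_i)$ over $V_i=V\setminus\{v_1,\ldots,v_{i-1}\}$. This involves solving $n$ linear systems. When sampling, take as root the first $v_i$ which remains. Then $U\subseteq V_i$, so that $t_{v_i}(U)\leq t_{v_i}(V_i)\leq1/(1-\rho)$. There are at most $n$ roots.
\end{proof}

Little work is needed beyond the draws. If we store for each node the number of currently recorded sets which contain it, a pass at $v$ succeeds when the counter of $v$ has the same value at its end as at its start. Each drawn set is then recorded once, scanned once and erased at most once.

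\section{Critical weights}\label{critical}

At $\rho=1$ the bound \eqref{progeny} can be infinite, and just below it can be exponential in the length of the input. This range includes forests with very uneven weights and uniform DAGs with two candidate parents per node. We treat it by choosing the root differently and by skipping most of the draws.

\subsection{Choosing the root}

Assume only that $\rho\leq1$. In the search space induced on $U$, choose a strongly connected component $C$ which receives no arcs from $U\setminus C$. For $v\in C$ the calls $\Anc(v,U)$ and $\Anc(v,C)$ coincide. If $|C|=1$ a single draw is made, so suppose that $|C|\geq2$, in which case $M_C$ is irreducible.

By linear algebra we can find a positive rational row vector $\ell$ with
\begin{equation}\label{left}
\ell M_C\leq\ell .
\end{equation}
If $\rho(M_C)<1$ take $\ell=\mathbf{1}'(I-M_C)^{-1}$, and otherwise solve $\ell M_C=\ell$. For $u\in C$ put
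\[
e_u=\Prob(P_u\cap C=\emptyset),\qquad \xi_u=\E\bigl(|P_u\cap C|-1\bigr)_+ .
\]
Some $e_u$ is positive because $Z(C)>0$. We choose as root a node $v\in C$ which maximises $\ell_ve_v$.

\begin{lemma}\label{excess}
For this root, $\sum_uN_ue_u\leq n$ and $\sum_uN_u\xi_u\leq n$.
\end{lemma}

\begin{proof}
A pass at $v$ succeeds with probability at least $e_v$, so $N_v\leq1/e_v$. Let $C'=C\setminus\{v\}$, and let $\tilde N$, $\tilde\ell$ and $\tilde m$ be the restrictions to $C'$ of the row vectors $(N_u)$, $(\ell_u)$ and $(M_{vu})$. From \eqref{key} and \eqref{left},
\[
\tilde N(I-M_{C'})\leq N_v\tilde m,\qquad \tilde\ell(I-M_{C'})\geq\ell_v\tilde m .
\]
Irreducibility gives $\rho(M_{C'})<1$, so $I-M_{C'}$ has a nonnegative inverse. Multiplying by it we obtain
\begin{equation}\label{Nbound}
N_u\leq\frac{N_v\ell_u}{\ell_v}\leq\frac{\ell_u}{\ell_ve_v},\qquad u\in C .
\end{equation}
Row $u$ of $M_C$ sums to $1+\xi_u-e_u$. Adding up the entries of \eqref{left} therefore shows that
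\[
\sum_u\ell_u\xi_u\leq\sum_u\ell_ue_u\leq n\,\ell_ve_v ,
\]
and both claims follow from \eqref{Nbound}.
\end{proof}

If $f_u(\emptyset)\geq\varphi>0$ for every node, the first bound already limits the expected number of draws for the whole DAG to $n^2/\varphi$. For uniform DAGs with at most two candidate parents per node this is $4n^2$.

\subsection{Skipping single parents}

In general, call a drawn set $P$ \emph{branching} if $|P\cap C|\geq2$, and let $X$ be the sum of $(|P\cap C|-1)_+$ over all draws made for the root $v$. Lemma~\ref{excess} says that $\E X\leq n$, so there are few branching draws. There may be exponentially many draws with exactly one parent in $C$. During a run of these, though, the procedure follows a loop-erased random walk, whose outcome can be sampled directly.

\begin{lemma}\label{jumps}
The call $\Anc(v,C)$ can be simulated exactly in at most $n(1+3X)$ stages. Given the past, each stage takes expected time bounded by a fixed polynomial in the length of the input.
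\end{lemma}

The details are in Appendix~\ref{appjumps}. With at most $n$ roots, the expected number of stages is $O(n^3)$, which proves Theorem~\ref{easy}(a).

\subsection{Approximate counting}

To pass from sampling to counting in the manner of \citet{jvv86}, we need a reduction which preserves the condition $\rho\leq1$. Fixing an arbitrary parent set does not, but removing an outpoint does.

\begin{proof}[Proof of Theorem~\ref{easy}(c)]
For nonempty $U$, let $s_v$ be the probability under $\mu_U$ that $P_v\cap U=\emptyset$. Summing \eqref{closedprob} with $A=\{v\}$ gives, whenever $s_v>0$,
\begin{equation}\label{peel}
Z(U)=\frac{\Prob(P_v\cap U=\emptyset)}{s_v}\,Z(U\setminus\{v\}).
\end{equation}
Since $\rho(M_U)\leq1$ we can sample from $\mu_U$. Take $O(n^3\varepsilon^{-2}\log(2n/\delta))$ samples. By Chernoff's bounds, with probability at least $1-\delta/(2n)$, every $s_v\geq1/(2n)$ is estimated within a factor $\mathrm{e}^{\varepsilon/n}$ and every other node has empirical frequency below $1/n$. Each DAG has an outpoint, so the node $v$ with the largest frequency has frequency at least $1/n$ and is accurately estimated. Insert its estimate into \eqref{peel} and continue with $U\setminus\{v\}$, from $U=V$ down to $Z(\emptyset)=1$.

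The expected time is polynomial. For a worst case bound, run this scheme with a small constant $\delta$, stop it at a large constant multiple of the bound on its expected time, and take the median of $O(\log(2/\delta))$ repetitions for the desired $\delta$.
\end{proof}

\section{Arbitrarily large DAGs and variations}

\subsection{Sampling part of a DAG}

Suppose that $\E|P_v|\leq r<1$ for every node. Then $t_v(U)\leq1/(1-r)$ in \eqref{progeny} for every root, and no setup is needed. The ancestries of any $k$ chosen nodes can be sampled jointly and exactly with at most $k/(1-r)$ draws on average. This does not depend on $n$, so the probability of an arc or of an ancestor relation can be estimated without generating the rest of the graph.

\subsection{Deterministic counting}

If in addition each node has at most $\Delta$ candidate parents, the randomness can be removed by the truncation method of \citet{fgwwy23}. By Lemma~\ref{charge}, a call makes more than $t$ draws only if the first $t$ drawn sets have total size at least $t$. Given the past, each size lies in $[0,\Delta]$ and has mean at most $r$. The Azuma--Hoeffding inequality bounds the probability of this event by $\exp(-2(1-r)^2t/\Delta^2)$.

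The first pass succeeds with probability $Z(U)/Z(U\setminus\{v\})\geq f_v(\emptyset)\geq1-r$. Listing the at most $2^{\Delta t}$ outcomes of the first $t=O(\log(2n/\varepsilon))$ draws therefore gives this ratio within a factor $\mathrm{e}^{\varepsilon/n}$. For fixed $\Delta$ and $r$, a product of $n$ such ratios approximates $Z$ within $\mathrm{e}^{\varepsilon}$ in deterministic polynomial time.

\subsection{Blocks of nodes}\label{blocks}

Two strongly dependent variables each favour the other as a parent, which alone brings $\rho$ close to 1. Such local conflicts can be absorbed. Divide $V$ into $m$ blocks, and let one draw produce all the parent sets of a block, conditioned on the block being acyclic. For small blocks this can be done as in \citet{tvk19}. Let $M'$ have zero diagonal, and let $M'_{ij}$ be the probability that a draw for block $i$ includes a parent in block $j$.

Now run the recursion on blocks, accepting a pass when $\sigma$ is acyclic on $\dom\sigma$. This set is closed in $U$, so it contains every cycle which meets the current block, and the proof of Lemma~\ref{exact} carries over. A failed pass at block $j$ includes a draw for another block with a parent in $j$, so Lemma~\ref{charge} does too. Hence $m/(1-\rho(M'))$ block draws suffice on average whenever $\rho(M')<1$.

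\section{Restricted search spaces above the threshold}\label{hardness}

Individual distributions with $\rho>1$ may be easy to sample, as the uniform distribution on all DAGs shows. To see in what sense Theorem~\ref{easy} is sharp, we fix the local weights and let the search space vary.

A \emph{local rule} has finitely many types of node. Each type has a finite list of slots, each slot itself carrying a type, and a rational probability distribution on the subsets of these slots. In an \emph{instance} of the rule, every node has a type, and each of its slots is either blank or filled by another node of the slot's type. No node fills two slots of the same node. Each node selects a subset of its slots, and the nodes filling them become its parents. Let $B_{ts}$ be the expected number of slots of type $s$ selected by a node of type $t$. The rule is \emph{irreducible} if $B$ is, and \emph{deterministic} if all its distributions are point masses.

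We call a class of instances \emph{hard} if there is a constant $c_0>0$ with the following property. Unless $\mathrm{NP}=\mathrm{RP}$, no randomised algorithm with polynomial expected time can do either of these tasks on all instances in the class with $Z>0$:
\begin{itemize}
\item sample within total variation distance $1/2$ of $\mu$;
\item estimate $Z$ within a factor $\mathrm{e}^{c_0n}$ with probability at least $3/4$.
\end{itemize}

\begin{theorem}\label{dichotomy}
Fix an irreducible local rule which is not deterministic. If $\rho(B)\leq1$ then Theorem~\ref{easy} applies to all its instances with $Z>0$. If $\rho(B)>1$ then its instances form a hard class, even when the degrees of the search space are bounded by a constant depending on the rule.
\end{theorem}

Any modular distribution defines a rule with $B=M$, by giving each node its own type. Hence \emph{any} irreducible, non-deterministic collection of local weights with $\rho>1$ can be copied and reconnected to give a hard class. With a single type, $\rho(B)$ is simply the mean number of selected slots. For independent arcs we can also make the degree bound exact.

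\begin{theorem}\label{regular}
Fix $\Delta\geq2$ and a rational $0<p<1$. Given a search space, let each DAG within it with $l$ arcs have weight proportional to $(p/(1-p))^l$. If $p\Delta\leq1$, Theorem~\ref{easy} applies to all search spaces with in-degrees at most $\Delta$. If $p\Delta>1$, the search spaces whose in-degrees and out-degrees are all at most $\Delta$ form a hard class.
\end{theorem}

The tractable halves are immediate. For Theorem~\ref{dichotomy}, let $y>0$ be a right eigenvector for $\rho(B)$ and give each node the entry of its type. The resulting positive vector $h$ satisfies $Mh\leq\rho(B)h$, so $\rho(M)\leq\rho(B)$. For Theorem~\ref{regular}, the rows of $M$ sum to at most $p\Delta$.

For the other halves we use the fact that a Galton--Watson process with mean above 1 survives with positive probability, and almost surely either dies out or tends to infinity \citep{an72}. A deep tree of candidate parents therefore acts as a switch, which connects its root to many nodes or to none.

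\subsection{Reduction from independent sets}

\begin{lemma}\label{reduction}
Suppose that a class of instances has the following property for some constant $c>0$. For each large enough $d$ and small enough $\eta>0$, any undirected graph $H$ of maximum degree at most $d$ can be turned in polynomial time into an instance with $O(|H|)$ nodes. From its parent sets, each vertex of $H$ is efficiently labelled as on, off or faulty, in such a way that under $\Prob$:
\begin{enumerate}
\item[(i)] the labels are independent, each being faulty with probability at most $\eta$ and on with a rational probability $b=b(d,\eta)\in[c,1-c]$;
\item[(ii)] if no vertex is faulty and no two adjacent vertices are on, the digraph is acyclic;
\item[(iii)] given the labels, the digraph is acyclic with probability at most $\eta^{j}$, where $j$ is the number of edges of $H$ with both ends on.
\end{enumerate}
Then the instances obtained for one fixed choice of $d$ and $\eta$ form a hard class.
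\end{lemma}

\begin{proof}
Let $\alpha$ denote the size of the largest independent set. There is a constant $\gamma>0$ for which it is NP-hard, given an integer $a$ and a graph $G$ with $m$ vertices and maximum degree 3, to distinguish $\alpha(G)\geq a$ from $\alpha(G)\leq a-\gamma m$ \citep{bk99}. We amplify the weights by copying vertices, a standard device for independent sets \citep[see][]{lv99}.

Choose $k$ large, with $(1-c)^{k\gamma}\leq2^{-5}$, and take $d=3k$ and $\eta\leq\min\{c^k,c/(2k)\}$. Form $H$ by replacing each vertex of $G$ by $k$ copies, and joining all copies of adjacent vertices. Put $\beta=(1-b)^k$, so that $\eta\leq\beta$ and $\beta^\gamma\leq2^{-5}$.

Fix a largest independent set of $G$. By (ii) the digraph is acyclic if no copy of its vertices is faulty and all other vertices of $H$ are off. Thus
\begin{equation}\label{Zlower}
Z\geq(1-\eta)^{k\alpha}(1-b-\eta)^{k(m-\alpha)}\geq\Bigl(1-\frac{\eta}{c}\Bigr)^{km}\beta^{m-\alpha}\geq2^{-m}\beta^{m-\alpha}.
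\end{equation}
Let $J$ be the set of vertices of $G$ with at least one copy on, let $E(J)$ be the edges of $G$ inside $J$, and put $\psi(J)=|J|-|E(J)|$. Deleting one end of each such edge shows that $\psi(J)\leq\alpha$. By (i) and (iii), for any fixed $J_0$,
\begin{equation}\label{Jupper}
\Prob(J=J_0\text{ and acyclic})\leq\beta^{m-|J_0|}\eta^{|E(J_0)|}\leq\beta^{m-\psi(J_0)} .
\end{equation}
Summing gives $Z\leq2^m\beta^{m-\alpha}$. The ratio $Z/\beta^{m-a}$ is then at least $2^{-m}$ if $\alpha\geq a$, and at most $2^{-4m}$ if $\alpha\leq a-\gamma m$. An estimate within a factor $2^m$ separates these cases, and $n=O(m)$. Such an estimator would give $\mathrm{NP}\subseteq\mathrm{BPP}$, and hence $\mathrm{NP}=\mathrm{RP}$.

For sampling, \eqref{Zlower} and \eqref{Jupper} give
\[
\mu\bigl(\psi(J)\leq\alpha-\gamma m\bigr)\leq4^m\beta^{\gamma m}\leq8^{-m}.
\]
If $\alpha\geq a$, a sample within distance $1/2$ of $\mu$ therefore has $\psi(J)>a-\gamma m$ with probability at least $3/8$. If $\alpha\leq a-\gamma m$ it never does. Again $\mathrm{NP}=\mathrm{RP}$ would follow.
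\end{proof}

\subsection{General local rules}

\begin{proof}[Proof of Theorem~\ref{dichotomy} for $\rho(B)>1$]
As the rule is not deterministic, some type $t$ has a slot which is selected with probability $q\in(0,1)$. Represent each vertex $x$ of $H$ by a node of type $t$ with all its other slots blank. Say that the remaining slot has depth 1. Fill it with a new node, whose slots have depth 2, fill those with new nodes, and so on. A slot is \emph{reached} if it and all the slots leading to it from $x$ are selected.

By irreducibility there is a depth $j$ at which a slot of type $t$ is reached with positive probability, and there is an $i$ with $(B^i)_{tt}>1$. At the depths $j,j+i,j+2i,\ldots$ leave blank all slots whose type is not $t$. The number $Y_L$ of reached slots of type $t$ at depth $j+Li$ is then a Galton--Watson process in $L$ with mean $(B^i)_{tt}$ and a random initial value. It tends to infinity with some probability $\theta\in(0,q]$, and otherwise dies out.

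Let $\Delta$ be the largest number of slots of any type, and take $d\geq\Delta$ and $\eta\leq\theta/2$. Cut the tree at depth $j+Li$ and colour the final slots of type $t$ with $d$ colours, using distinct colours within each node. Label $x$ as on if every colour is reached, off if none is, and faulty otherwise.

Suppose first that the colouring is uniformly random and independent between nodes. If $Y_L\geq R$, at least $R/\Delta$ nodes have a reached final slot, and the first such slots of these nodes have independent uniform colours. The probability that $x$ is faulty is thus at most
\[
\Prob(0<Y_L<R)+d(1-1/d)^{R/\Delta}.
\]
Choosing $R$ and then $L$ large makes this at most $\eta$. Some fixed colouring does at least as well, and we use it for every $x$. Then $\theta/2\leq b\leq q$, so (i) holds with $c=\min\{\theta/2,1-q\}$.

Finally, assign a different colour to each neighbour $y$ of $x$ in $H$, and fill the final slots of that colour with $y$. For each unused colour take instead a new node of type $t$ with only blank slots. Two adjacent vertices which are on have directed paths to each other, which gives (iii). Any cycle passes through at least two vertices of $H$, consecutive ones being adjacent and none being off, which gives (ii). The trees have constant size, so the search space has $O(|H|)$ nodes and bounded degrees. Lemma~\ref{reduction} applies.
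\end{proof}

\subsection{Restricted number of parents}

As an example, fix integers $1\leq K\leq\Delta$ and a rational $w>0$. Let each node take at most $K$ parents from at most $\Delta$ candidates, with a weight $w$ for each arc. A node with $\Delta$ candidates has mean number of parents at most 1 exactly when
\begin{equation}\label{capped}
\sum_{j=2}^{K}(j-1)\binom{\Delta}{j}w^j\leq1 .
\end{equation}
The left side does not increase with fewer candidates, so under \eqref{capped} Theorem~\ref{easy} applies to every such search space. If \eqref{capped} fails the class is hard by Theorem~\ref{dichotomy}, since each blank slot can be filled with a new node which has no candidate parents and so lies on no cycle. Condition \eqref{capped} is therefore the exact boundary.

\subsection{Restricted number of children}

In the construction above, a vertex of $H$ may be a candidate parent of far more than $\Delta$ nodes. For independent arcs this can be avoided by using a second tree for the children, and joining the leaves of different trees through the following digraphs, which are built in Appendix~\ref{appconnect}.

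\begin{lemma}\label{connector}
Let $p\Delta>1$ and $\eta>0$. There is an integer $h$ such that for every $R\geq h$ there is an acyclic digraph with these properties. Its in-degrees and out-degrees are at most $\Delta$. It has $R$ inputs with no incoming arcs and $R$ outputs with no outgoing arcs. If the arcs are kept independently with probability $p$, then for any given $h$ inputs and $h$ outputs, a path leads from one of these inputs to one of these outputs with probability at least $1-\eta/2$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{regular} for $p\Delta>1$]
Let $\theta>0$ be the survival probability of the Galton--Watson process with Binomial$(\Delta,p)$ offspring. Take $\eta\leq\theta$, and $h$ from Lemma~\ref{connector}. Make each vertex $x$ of $H$ the root of two complete $\Delta$-ary trees of depth $L$, one directed towards $x$ and one away from it. A leaf is reached if the whole path between it and $x$ is present.

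Colour the leaves of each tree with $d$ colours. Call a tree dead if no leaf is reached, and full if at least $h$ leaves of every colour are reached. With independent uniform colours, the probability that a tree is neither tends to 0 as $L\to\infty$, because the number of reached leaves tends to infinity on survival. Fix $L$ and a colouring for which this probability is at most $\eta/2$. Label $x$ as on if both its trees are full, off if at least one is dead, and faulty otherwise. Then $\theta^2/4\leq b\leq1-(1-p)^\Delta$, and (i) holds.

At each $x$, assign different colours to its neighbours. For each ordered pair $(x,y)$ of adjacent vertices take a new copy of the digraph of Lemma~\ref{connector} with $R=\Delta^L$. Identify the leaves of the outgoing tree of $x$ which have the colour of $y$ with distinct inputs, and the leaves of the incoming tree of $y$ which have the colour of $x$ with distinct outputs. All in-degrees and out-degrees are at most $\Delta$.

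As before, any cycle passes through adjacent vertices of $H$ which are not off, giving (ii). Now condition on all the arcs of the trees. If adjacent vertices $x$ and $y$ are on, there are paths from $x$ to $y$ and back with probability at least $1-\eta$. Different edges of $H$ use disjoint connecting digraphs, so these events are independent and (iii) follows. Lemma~\ref{reduction} completes the proof.
\end{proof}

\section{Conclusions}

The worst case difficulty of sampling DAGs with given local weights is decided by one number, the growth rate of the ancestors of a node when cycles are ignored. Up to and including a rate of 1, delayed rejection gives exact samples in expected polynomial time on any search space, and a linear number of draws suffices when the rate is bounded away from 1. Above 1, for an irreducible rule which is not deterministic, no efficient method can handle every search space unless $\mathrm{NP}=\mathrm{RP}$. This applies to Markov chains just as much as to recursive methods.

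Posteriors from informative data will often have $\rho>1$, because a strong dependence favours an arc in both directions. Theorem~\ref{easy} does not cover these directly, although the blocks of Section~\ref{blocks} can help when the strong dependencies form small clusters. Theorem~\ref{dichotomy} shows that any general guarantee above the threshold must use more than the local weights, such as the symmetry behind recursive enumeration. It remains to find the corresponding boundary when the search space is required to be symmetric, and to decide whether the usual single arc Markov chain mixes rapidly for all $p\Delta<1$.

\appendix

\section{Complexity of skipping single parents}\label{appjumps}

We prove Lemma~\ref{jumps}. A stage begins whenever the simulation needs a new draw, say at the start of a pass of $\Anc(w,W)$ with $W\subseteq C$. During this stage, call a drawn set $P$ a \emph{step} to $y$ if $P\cap C=\{y\}$ with $y\in W$. The stage covers all draws up to and including the first which is not a step, followed by the deterministic operations before the next draw.

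\paragraph{The state after a run of steps.}
While only steps are drawn, the calls in progress from $w$ onwards form a path of distinct nodes $w=w_1,\ldots,w_k$, with $P_{w_i}\cap C=\{w_{i+1}\}$ for $i<k$. A step from $w_k$ to a new node extends the path. A step to an earlier node $w_j$ makes the calls at $w_k,\ldots,w_{j+1}$ return and the pass at $w_j$ fail, which cuts the path back to $w_j$. The path is therefore the loop erasure of the random walk on $W$ with transition and killing probabilities
\[
Q_{xy}=\Prob(P_x\cap C=\{y\}),\qquad \kappa_x=1-\sum_{y\in W}Q_{xy}.
\]
This walk is killed almost surely from every starting point. Otherwise some nonempty set would contain a parent of each of its nodes with probability 1, contradicting $Z>0$. Hence $\rho(Q)<1$.

\paragraph{Sampling the state directly.}
The path at the time of killing can be generated one node at a time as a Laplacian walk \citep{lawler87}. Indeed, $w_{i+1}$ is the position just after the last visit to $w_i$, and from that visit onwards the walk is conditioned never to return to $w_1,\ldots,w_i$. Put $W_i=W\setminus\{w_1,\ldots,w_i\}$. The probabilities of being killed before leaving $W_i$ are the entries of
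\[
g=(I-Q_{W_i})^{-1}\kappa|_{W_i}.
\]
Given $w_1,\ldots,w_i$, the path thus ends with probability proportional to $\kappa_{w_i}$, and continues to $y\in W_i$ with probability proportional to $Q_{w_iy}g_y$.

Given the path, its parent sets are independent. Each is conditioned on being a step to the next node, apart from the last, which is conditioned on not being a step. For listed weights these laws are read from the list. For independent arcs they can be sampled one arc at a time, since the probability of each conditioning event given some of the arcs is easily computed. Every probability used is a rational number of polynomial length, and so can be sampled exactly from fair bits in expected polynomial time. We are observing the original procedure at a sequence of stopping times, so the joint law of its output and of $X$ is unchanged.

\paragraph{The number of stages.}
Define the depth of a stage as the recursion depth of the call in which it begins, a number between 1 and $n$. Suppose that its last draw $P$ is not branching. Then $P$ contains no node of $W$, so the calls at $w_k,\ldots,w_1$ all succeed and return. The next stage, if there is one, either begins a new pass at a smaller depth, or begins a further call from an inner loop which has already made a call. In the second case that loop belongs to a branching set.

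The depth therefore decreases strictly from one stage to the next, except after a branching draw or at a call made from a branching set. There are at most $X$ branching draws. They make at most $2X$ calls, since $|P\cap C|\leq2(|P\cap C|-1)$ for each of them. The stages thus fall into at most $1+3X$ runs of decreasing depth, each of length at most $n$. \qed

\section{Construction of the connecting digraphs}\label{appconnect}

We prove Lemma~\ref{connector} with a layered de Bruijn graph and the second moment method. Let $g$ be a geometric random variable with $\Prob(g\geq i)=\Delta^{-i}$ for $i\geq0$. Since $p\Delta>1$, the mean $\Gamma=\E\,p^{-g}$ is finite, and for integers $u\geq0$ the lack of memory gives
\begin{equation}\label{geom}
\E\,p^{-(g-u)_+}=1+\Delta^{-u}(\Gamma-1).
\end{equation}
Choose $h$ so that $(1+(\Gamma-1)/h)^{-2}>1-\eta/2$. Given $R$, fix $r$ with $\Delta^r\geq R$, and let $s>r$ be large.

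Take layers $0,\ldots,s+s^2$, each consisting of the words of length $s$ in an alphabet of $\Delta$ letters. Join each word to the $\Delta$ words in the next layer obtained by dropping its first letter and appending a letter. The inputs are $R$ words of the first layer with distinct final $r$ letters, and the outputs are $R$ words of the last layer with distinct initial $r$ letters. A path from an input to an output then corresponds to a word made up of the input, $s^2$ free letters and the output. Its arcs correspond to the windows of $s+1$ consecutive letters.

Fix $h$ inputs and $h$ outputs, and let $Y$ count the paths between them whose arcs are all kept. If $S$ is the number of arcs shared by two independent uniformly chosen paths between them, then
\begin{equation}\label{secondmoment}
\Prob(Y>0)\geq\frac{(\E Y)^2}{\E Y^2}=\frac{1}{\E\,p^{-S}} .
\end{equation}
Each maximal run of $u$ positions at which the two words agree contributes $(u-s)_+$ to $S$. The free letters agree independently with probability $1/\Delta$. The event that they disagree in at most one position contributes to $\E\,p^{-S}$ at most
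\[
(s^2+1)\Delta^{1-s^2}p^{-s-s^2}=(s^2+1)\Delta p^{-s}(p\Delta)^{-s^2},
\]
which tends to 0 as $s\to\infty$.

Otherwise, let $i$ free letters precede the first disagreement among them and $j$ follow the last. Each possible pair $(i,j)$ has probability $\Prob(g=i)\Prob(g=j)$, independently of the inputs and outputs. Given $(i,j)$, the agreements between these two positions are still independent. They form at most $s^2$ runs, whose lengths are jointly dominated by independent copies of $g$. By \eqref{geom} these runs contribute a factor of at most $(1+\Delta^{-s}(\Gamma-1))^{s^2}$, which tends to 1.

The two inputs are equal with probability $1/h$, and then the start of the words contributes $i$ shared arcs. If they are different, they disagree within their last $r$ letters, and the start contributes at most $(i-(s-r))_+$. The same holds independently for the outputs and $j$. Summing over $i$ and $j$ and using \eqref{geom} again,
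\[
\limsup_{s\to\infty}\E\,p^{-S}\leq\Bigl(\frac{\Gamma}{h}+1-\frac1h\Bigr)^2 .
\]
All the bounds are uniform in the chosen inputs and outputs. For large $s$ the lemma follows from \eqref{secondmoment} and the choice of $h$. \qed

\end{document}
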